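# The Price of Distortion for Smooth Kernels: Tight Query Bounds in Every Norm

Claude

*Autonomous unpublished manuscript*

***Abstract*—Backurs, Charikar, Indyk and Siminelakis showed that an embedding of distortion $D$ lets one evaluate the density of the t-Student kernel $1/(1+\|x-y\|^t)$ with no loss of accuracy, at a cost of $D^{O(t)}$ in running time. We determine this cost, up to logarithmic factors, in three models of access to the data. The results are unconditional. They hold for every fixed $t\ge1$ and every finite-dimensional norm, with $D$ its least linear distortion into $\ell_{1/2}$.**

**First, a data structure that draws samples and constant-precision counts from data-independent cells needs $\tilde\Theta(D^t)$ probes per query for constant accuracy, when each point lies in polynomially many cells. Second, estimating the sum of the kernel matrix within $1\pm\epsilon$ takes $\tilde\Theta(D^t/\epsilon^2)$ adaptive calls to an oracle that counts exactly and samples in arbitrary ranges, for large $D$ and $\epsilon\ge\exp(-D^{1/6})$. Third, the best approximation to that sum from a linear sketch of polylogarithmic size is $\tilde\Theta(D^t)$. For $\ell_\infty^d$ we have $D^t=\Theta(d^{t/2})$.**

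***Keywords*—Heavy-tailed kernels, Metric embeddings, Lower bounds, Range counting, Linear sketches.**

## I. Introduction

Many statistical procedures spend their time summing a kernel over a point set. Let $X=(\mathbb R^d,\|\cdot\|)$ be a normed space, fix $t\ge1$, and consider the t-Student kernel
$$k(x,y)=\frac1{1+\|x-y\|^t}.$$
For a dataset $P\subset X$ of $n$ points we study two tasks:

- *Density queries:* given $q$, estimate $\mathrm{KDF}_P(q)=\frac1n\sum_{x\in P}k(q,x)$.
- *The all-pairs sum:* estimate $\mathcal E(P)=\sum_{x,y\in P}k(x,y)$, diagonal terms included.

For the Euclidean norm, Backurs, Charikar, Indyk and Siminelakis [1] answer density queries within $1\pm\epsilon$ using a logarithmic number of probes when $\epsilon$ is constant. Their structure cuts space into cells by random projections and quad-trees. From each cell it needs only a count and a random point.

They reach other spaces by embedding them into a power of $\ell_2$. The embedding guides the sampling, while the kernel is evaluated on the original points. A distortion $D$ therefore costs a factor $D^{O(t)}$ in time and nothing in accuracy. For $\ell_\infty^d$ this factor is $d^{O(t)}$. The lower bound announced in [1] excludes time $d^{O(1)}2^{t/10}n^{o(1)}$ under the Strong Exponential Time Hypothesis, which says nothing for fixed $t$. It leaves room for cells tailored to the norm that avoid embeddings altogether. *Must counting and sampling pay for the distortion, and if so, with what exponent?*

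### A. Our results

In the models below the distortion must be paid in every norm, and the exponent is exactly $t$. The relevant distortion is the following.

**Definition 1.** *$D=D(X)$ is the infimum of all $D'$ for which there are finitely many linear functionals $\xi_i$ such that $\rho(x)=\big(\sum_i|\xi_i(x)|^{1/2}\big)^2$ satisfies $\|x\|\le\rho(x)\le D'\|x\|$ for all $x$.*

Up to a constant, this is the best distortion available to the reduction of [1] (see Section II-A). An *$A$-approximation* of $V$ is a number in $[V,AV]$. The notation $\tilde\Theta$ hides factors polylogarithmic in $n$, $D$ and $1/\epsilon$.

*Oblivious cells:* Our first model abstracts the projected quad-trees of [1]. The cells are arbitrary sets chosen independently of the data. A query probes cells adaptively, and each probe returns an approximate count and a random point.

**Theorem 2** (Informal; see Theorem 10). *With counts of constant relative precision, and each point in $\mathrm{poly}(nD)$ cells, $A$-approximating densities of value at least $1/n$ takes $\tilde\Theta(D^t/A)$ probes, for $2\le A\le D^t$.*

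So no choice of embedding, projection or tree brings the exponent of that method below $t$.

*Arbitrary adaptive ranges:* For the all-pairs sum we can drop the restrictions on cells and counts. A *range call* names any set $C\subseteq X$ and returns $|P\cap C|$ exactly, together with a uniform point of $P\cap C$. This oracle can simulate a density query to additive error $1/\mathrm{poly}(n)$ with $O(\log n)$ calls.

**Theorem 3** (Informal; see Theorem 14). *For $D$ above a constant and $\exp(-D^{1/6})\le\epsilon\le1/2$, estimating $\mathcal E(P)$ within $1\pm\epsilon$ takes $\tilde\Theta(D^t/\epsilon^2)$ adaptive range calls. An $A$-approximation takes $\tilde\Theta(D^t/A)$ calls, for $2\le A\le D^t$.*

The hard datasets in both theorems have only $\mathrm{poly}(D/\epsilon)$ points.

*Linear sketches:* When the data is seen through one linear sketch, the distortion has to be paid in accuracy.

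**Theorem 4** (Informal; see Theorem 11). *A linear sketch of $O(\log^3n)$ bits gives an $O(D^t)$-approximation of $\mathcal E(P)$. No linear sketch of $r$ bits does better than $D^t/\mathrm{polylog}(rD)$ on datasets of $\mathrm{poly}(rD)$ points.*

**Table I.** The cost in some standard norms.

| Norm | $D$ | $D^t$ |
|---|---|---|
| $\ell_p^d$, $1\le p\le2$ | $1$ | $1$ |
| $\ell_p^d$, $2<p<\infty$ | $\Theta(d^{1/2-1/p})$ | $\Theta(d^{t/2-t/p})$ |
| $\ell_\infty^d$ | $\Theta(\sqrt d)$ | $\Theta(d^{t/2})$ |
| Trace norm, $s\times s$ matrices | $\tilde\Theta(\sqrt s)$ | $\tilde\Theta(s^{t/2})$ |

*Scope:* These theorems count probes, calls and bits; computation and randomness are free. They are not lower bounds for unrestricted data structures. Indeed, the black-box reduction of [1], combined with Indyk's data-dependent structure [2], gives query time $\tilde O(d^2)$ in $\ell_\infty^d$ for constant $\epsilon$ and polynomial aspect ratio. For $t>4$, Theorem 2 thus separates the two approaches of [1].

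### B. Previous Work

*Sketching and embedding:* The closest result is the theorem of Andoni, Krauthgamer and Razenshteyn [3]. If one distance in $X$ can be thresholded within a factor $A$ from $s$-bit sketches, then $X$ embeds linearly into $\ell_{1-\delta}$ with distortion $O(sA/\delta)$, for $0<\delta<1/3$. The idea that a hard instance can be extracted from non-embeddability comes from their work. Their lower bound concerns two points, and it is at most linear in the distortion. Ours concern point sets and grow as its $t$-th power, which can far exceed the bit length of a point.

*Hashing:* Hashing-based density estimators are developed in [1], [4], [5], and our upper bounds are adaptations of them. The dependence on $\epsilon$ was improved in [6] for positive definite Euclidean kernels, using data-dependent coresets. Lower bounds for locality-sensitive hashing [7], [8] and for list-of-points structures [9] are based on the Hamming cube. The framework of [10] applies to any metric whose expansion can be estimated, and [4] derives single-probe bounds for density estimation from it.

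*Kernel sums:* Estimating $\mathcal E(P)$ from sampled points needs $\Omega(\sqrt n/\epsilon^2)$ of them [11], [12]. Range calls bypass that bound; the power of sampling from ranges in geometric problems was studied in [13]. For the Euclidean Gaussian kernel, Zhang [14] gives a streaming algorithm with $O(\epsilon^{-2})$ words and a matching lower bound. None of these bounds grows with the distortion of the norm.

### C. Our Techniques

*Indistinguishable clusters:* By duality, large distortion yields two distributions $\alpha,\beta$ on unit vectors such that every linear functional is much smaller on $\beta$ than on $\alpha$. In $\ell_\infty^d$ one can take a random sign vector and a random basis vector. Stable noise of unit size in the $\alpha$ directions then hides a displacement of length almost $D$ in the $\beta$ directions. We amplify this effect by moment matching, with weights on perfect squares as in the dual polynomial for OR [15]. The result is a concentrated distribution and a diffuse one whose Fourier transforms are exponentially close everywhere.

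*Noise hides individual points:* Fourier closeness controls averages, but exact counts can reveal individual points. We therefore add uniformly scattered points. A short sketch of many such points has an almost translation-invariant law, by an entropy argument familiar from random walks on groups [16]. It follows that the sketch sees a cluster only through averages.

*Removing adaptivity:* The final dataset consists of many independent blocks. A short transcript barely changes the law of most blocks, as in parallel repetition [17]. Since counts are additive, revealing each block's share of each count makes the blocks independent again. Most blocks remain undecided between concentrated and diffuse, so $\mathcal E(P)$ remains uncertain.

### D. Outline of the paper

Section II collects tools, and Section III constructs the clusters. Sections IV, V and VI treat cell structures, linear sketches and range calls.

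## II. Preliminaries

*Conventions:* Implicit constants depend only on $t$. Datasets are multisets. Algorithms are randomized, know $X$ and $n$, and succeed with probability at least $2/3$. In lower bounds we assume that $D$ exceeds a large constant depending on $t$, and $o(1)$ refers to $D\to\infty$. Numbers of probes, calls and bits are at least 1.

### A. Geometric tools

*The parameter $D$:* Since $|s|^{1/2}$ is negative definite, $\rho(x-y)$ is the fourth power of a Hilbert distance. Conversely, an embedding into a fixed power of $\ell_2$ with distortion $D'$ gives constant-size distance sketches with approximation $O(D')$. Then $D=O(D')$ by the theorem of [3] quoted above, because $\ell_p$ embeds isometrically into $L_{1/2}$ for $1/2\le p\le2$.

The upper bounds in Table I follow from this last fact. For the lower bound in $\ell_p^d$, let $\varepsilon$ be a random sign vector. Khintchine's inequality gives
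$$\mathbb E|\xi(\varepsilon)|^{1/2}=\Omega\big(d^{1/4}\big)\cdot\tfrac1d\textstyle\sum_i|\xi(e_i)|^{1/2}.$$
Summing over the functionals gives $(Dd^{1/p})^{1/2}=\Omega(d^{1/4})$. The lower bound for the trace norm follows from [3, Corollary 1.5].

We use Auerbach's lemma: every $s$-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm 1. The next lemma is a standard separation argument, in the style of [18].

**Lemma 5.** *If $D>4$, there are probability measures $\alpha,\beta$ on the unit sphere of $X$ such that every linear functional $\xi$ satisfies*
$$\mathbb E_{b\sim\beta}|\xi(b)|^{1/2}\le\frac2{\sqrt D}\,\psi(\xi),\qquad\text{where }\psi(\xi):=\mathbb E_{a\sim\alpha}|\xi(a)|^{1/2}.$$

*Proof:* Work in the space of continuous functions on the sphere. By Definition 1, the convex cone of finite sums $\sum_i|\xi_i|^{1/2}$ misses the open convex set $\{f:1<f<\sqrt D/2\}$. So some nonzero signed measure $\lambda=\lambda_+-\lambda_-$ is nonnegative on the cone and negative on that set. The second property gives $\|\lambda_-\|\ge\frac{\sqrt D}2\|\lambda_+\|$. The first gives $\int|\xi|^{1/2}d\lambda_-\le\int|\xi|^{1/2}d\lambda_+$. Both parts are nonzero, because the cone contains a strictly positive function. Normalize $\lambda_+$ to get $\alpha$, and $\lambda_-$ to get $\beta$. ■

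For the upper bounds, fix $\rho$ as in Definition 1 with $D'=2D$, and put $k_0(x,y)=1/(1+\rho(x-y)^t)$. Then $k_0\le k\le(2D)^tk_0$. The *level* of a pair $(x,y)$ is the least integer $\ell\ge0$ with $\rho(x-y)\le2^\ell$.

**Lemma 6.** *For each $\ell\ge0$ there is a random countable partition $\mathcal H_\ell$ of $X$ in which $x,y$ share a cell with probability $p_\ell(x,y)=\exp(-\sqrt{\rho(x-y)/2^\ell})$. A pair of level $\ell$ has $p_\ell\ge1/e$ and $k_0=\Theta(2^{-\ell t})$. Every pair has $\sum_{\ell\ge0}2^{-\ell t}p_\ell=O(k_0)$.*

*Proof:* We use random binning [19]. The function $e^{-\sqrt s}$ is convex and decreases from 1 to 0, so it equals $\mathbb E(1-s/w)_+$ for some random $w>0$. A randomly shifted grid of width $w$ therefore keeps two reals at distance $s$ together with probability $e^{-\sqrt s}$. Apply an independent grid to each $\xi_i(x)/2^\ell$.

The claims about a pair's own level $\ell^*$ are immediate. In the sum, the terms with $\ell\ge\ell^*$ total $O(2^{-\ell^*t})$. The term $\ell=\ell^*-i$ is at most $2^{-\ell^*t}\,2^{it}\exp(-2^{(i-1)/2})$, and these also total $O(2^{-\ell^*t})$. ■

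*Capping the kernel:* For $1\le A\le D^t$, put $\Gamma=(2D)^t/A$ and $k'=\min(k,\Gamma k_0)$. Then
$$k_0\le k'\le\Gamma k_0,\qquad k/A\le k'\le k.\tag{1}$$
Our algorithms estimate sums of $k'$ within $1\pm\epsilon$. Taking $A=1$ gives $k'=k$. Taking $\epsilon=1/3$ and rescaling gives a $2A$-approximation for $k$.

### B. Probabilistic tools

We use the following standard facts, with natural logarithms.

**(F1)** $\mathrm{TV}(\pi,\pi')^2\le\|\sqrt\pi-\sqrt{\pi'}\|_2^2\le\mathrm{KL}(\pi\|\pi')$, and $\mathrm{TV}(\pi,\pi')^2\le\mathrm{KL}(\pi\|\pi')/2$.

**(F2)** The divergence of a joint law from a product law is at least the sum of the divergences of the marginals. In particular, $\sum_iI(x_i;\Sigma)\le H(\Sigma)$ for independent $x_i$ and any discrete $\Sigma$.

**(F3)** (Kolmogorov–Rogozin [20].) Let $Q(Z,s)=\sup_x\mathbb P[x\le Z\le x+s]$. For independent $Z_i$ and $s>0$,
$$Q\Big(\sum_iZ_i,s\Big)=O\Big(\big(\textstyle\sum_i(1-Q(Z_i,s))\big)^{-1/2}\Big).$$

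**(F4)** (Alon–Matias–Szegedy [21].) From $O(\eta^{-2}\log(1/\delta))$ sums $\sum_c\pm n_c$ with independent random signs, one can estimate $\sum_cn_c^2$ within $1\pm\eta$ with probability $1-\delta$.

## III. Indistinguishable Clusters

All three lower bounds rest on the following lemma. Write $\hat\nu(\xi)=\mathbb E_{x\sim\nu}e^{i\xi(x)}$.

**Lemma 7** (Main lemma). *Let $j\ge1$ be an integer and $\kappa=(j^4/D)^t$. There are probability measures $\nu_0,\nu_1$ on $X$ such that:*

*(a) $\nu_1\{\|x\|\le2\}\ge1/(6\sqrt j)$;*

*(b) $\mathbb E_{x\sim\nu_0}k(x,y)=O(\kappa)$ for every $y\in X$;*

*(c) $|\hat\nu_1(\xi)-\hat\nu_0(\xi)|\le2e^{-j}$ for every linear functional $\xi$;*

*(d) $\mathbb E\|x\|^{1/4}=O(D^{1/4})$ under both measures.*

### A. Construction

Take $\alpha,\beta,\psi$ from Lemma 5. Put $h=\lfloor t\rfloor+1$ and $L=D/(12ehj^2)^2$. All choices below are independent.

1) **Short vector.** Let $s_1,s_2,\dots$ be a Poisson process of rate 1 on $(0,\infty)$. Set $Y=\sum_i\pm s_i^{-2}a_i$, with random signs and $a_i\sim\alpha$. This is the series representation of a $\frac12$-stable vector [22].
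2) **Long vectors.** Let $W_1,W_2,\dots$ be copies of $W=\sum_{i=1}^{3h}u_ib_i$, with $b_i\sim\beta$ and $u_i$ uniform in $[-L,L]$.
3) **Number of long vectors.** Let $I+j$ be binomial with parameters $2j$ and $1/2$.
4) **Output.** Form $Y+W_1+\dots+W_{I^2}$. Its law given that $I$ is even is $\nu_1$. Its law given that $I$ is odd is $\nu_0$.

### B. Proof of Lemma 7

*1) Concentration:* With probability $1/e$ no $s_i$ is below 1. Independently, $\sum_{s_i\ge1}s_i^{-2}$ has mean 1. Hence $\mathbb P[\|Y\|\le2]\ge1/(2e)$. Also $\mathbb P[I=0\mid I\text{ even}]=2\binom{2j}j4^{-j}\ge1/\sqrt j$. This proves (a).

For (d), we have $\mathbb E\|Y\|^{1/4}\le\int_0^1s^{-1/2}ds+1=3$, and the long vectors have total norm at most $3hj^2L\le D$.

*2) Diffuseness:* We first show that every subspace $F$ of dimension $s<h$ satisfies
$$\mathbb P_{b\sim\beta}\big[\mathrm{dist}(b,F)<\tfrac1{2h}\big]\le\frac{3h}{\sqrt D}.\tag{2}$$
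Auerbach's lemma and Hahn–Banach give functionals $\xi_1,\dots,\xi_s$ of norm 1 on $X$ with $\|f\|\le\sum_i|\xi_i(f)|$ on $F$. If a unit vector $b$ is within $1/(2h)$ of $f\in F$, then
$$\sum_i|\xi_i(b)|\ge\|f\|-\frac s{2h}\ge1-\frac{s+1}{2h}\ge\frac12,$$
and so $\sum_i|\xi_i(b)|^{1/2}\ge2^{-1/2}$. By Lemma 5 this last sum has mean at most $2s/\sqrt D$. Markov's inequality gives (2).

Now scan $b_1,\dots,b_{3h}$. Keep a vector if it is at distance at least $1/(2h)$ from the span of those already kept, and stop once $h$ are kept. Failing to keep $h$ vectors requires at least $2h$ rejections. By (2), this has probability at most $2^{3h}(3h/\sqrt D)^{2h}=O(D^{-t})$.

Suppose that $h$ vectors are kept. Fix all the $b_i$ and the coefficients of the vectors not kept. Consider the choices of the $h$ remaining coefficients for which $\|W-y\|\le r$. Two such choices give vectors at distance at most $2r$, so their last coefficients differ by at most $4hr$. Once the last coefficient is fixed, the same holds for the previous one, and so on. Therefore
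$$\mathbb P[\|W-y\|\le r]\le(2hr/L)^h.$$
Since $h>t$, integration gives a conditional mean of $O(L^{-t})$ for $\|W-y\|^{-t}$. Altogether, $\mathbb E\,k(W,y)=O(L^{-t}+D^{-t})=O(\kappa)$ for every $y$. When $I$ is odd the output contains $W_1$, and conditioning on everything else proves (b).

*3) Fourier transforms:* Campbell's formula gives
$$\mathbb Ee^{i\xi(Y)}=e^{-c_0\psi(\xi)},\qquad c_0=\int_0^\infty(1-\cos s^{-2})\,ds=\sqrt{\pi/2}>1.$$
Let $\omega=\mathbb Ee^{i\xi(W)}\in[-1,1]$. Using $1-\cos s\le2|s|^{1/2}$ and Lemma 5,
$$1-\omega\le3h\cdot2\sqrt L\cdot\frac{2\psi(\xi)}{\sqrt D}=\frac{\psi(\xi)}{ej^2}.$$
Consider the polynomial $\Pi(s)=\mathbb E[(-1)^Is^{I^2}]$. Its derivative of order $r<j$ at 1 is a multiple of the $2j$-th finite difference of a polynomial of degree $2r$, and so vanishes. Moreover $|\Pi^{(j)}|\le j^{2j}$ on $[-1,1]$. By Taylor's theorem, $|\Pi(s)|\le(j^2(1-s))^j/j!$ on that interval. Each parity of $I$ has probability $1/2$, so
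$$|\hat\nu_1(\xi)-\hat\nu_0(\xi)|=2e^{-c_0\psi(\xi)}|\Pi(\omega)|\le2e^{-j}\cdot e^{-\psi(\xi)}\frac{\psi(\xi)^j}{j!}\le2e^{-j}.$$
This proves (c). ■

### C. Placing clusters on a grid

Use an Auerbach basis, so that $\|x\|_\infty\le\|x\|\le d\|x\|_\infty$. For a dataset size $n\ge D$, let $R=(dn)^{20}$, and identify the torus $\mathbb T=\mathbb R^d/R\mathbb Z^d$ with the box $[0,R)^d$. Let $[x]$ be obtained from $x$ by reducing modulo $R$ and rounding each coordinate down to a multiple of $1/d$. Rounding moves a point by at most 1. All our hard datasets lie on this finite grid.

A *noise point* is $[u]$ for a uniform $u\in\mathbb T$. For $\sigma\in\{0,1\}$, a *type-$\sigma$ cluster* consists of points $[z+x_i]$, where the *center* $z\in\mathbb T$ is uniform and the $x_i\sim\nu_\sigma$ are independent.

Call a dataset of noise points and clusters *regular* if no $z+x_i$ leaves the box, and any two points without a common center are at distance at least $n^2$. In that case the pairs without a common center contribute at most 1 to $\mathcal E$, and $k([z+x],[z+y])=\Theta(k(x,y))$ for points with a common center.

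**Lemma 8.** *(a) For bounded measurable $f:\mathbb T\to\mathbb C$, let $f_\sigma(z)=\mathbb E_{x\sim\nu_\sigma}f(z+x)$. Then $\|f_1-f_0\|_2\le2e^{-j}\|f\|_2$ under the uniform probability measure.*

*(b) A dataset of at most $n$ points, with independent centers and noise points, is regular with probability $1-O(n^{-3})$.*

*Proof:* Part (a) is Parseval's identity with Lemma 7(c). For (b), Lemma 7(d) shows that a point leaves the box with probability at most
$$\mathbb E\min(1,d\|x\|/R)=O((dD/R)^{1/4})=O(n^{-4}).$$
Two points without a common center are independent and uniform on the grid. Their first coordinates are within $n^2$ with probability $O(n^2/R)$. Take a union bound. ■

## IV. Oblivious Cell Structures

**Definition 9.** *A* cell structure *with overlap $S$ and precision $\gamma\in(0,1]$ draws a random family of subsets of $X$, called cells, independently of $P$. Each point of $X$ lies in at most $S$ cells. Given $q$, it probes cells adaptively. A probe of $C$ returns a number within a factor $1\pm\gamma$ of $|P\cap C|$ and, if $P\cap C$ is nonempty, a fresh uniform point of it. The structure must succeed whichever admissible numbers are returned.*

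The projected quad-trees of [1] have this form once their bounding box is fixed in advance. Their cells are preimages of dyadic cubes. Counts of precision $\gamma<1/3$ still identify empty and singleton cells, and they only reweight the points by factors $1\pm\gamma$.

**Theorem 10.** *(a) For $\epsilon\in(0,1/2]$ and $\mu\in(0,1]$, a cell structure of precision $\epsilon/4$ estimates any $\mathrm{KDF}_P(q)\ge\mu$ within $1\pm\epsilon$, with overlap and number of probes $O(D^t\epsilon^{-2}\log\frac D{\epsilon\mu})$. For $2\le A\le D^t$, constant precision and $O(\frac{D^t}A\log\frac D\mu)$ overlap and probes give an $A$-approximation.*

*(b) Suppose that overlap $S$, precision $\gamma$ and $T$ probes suffice to $A$-approximate $\mathrm{KDF}_P(q)$ whenever $n\le D^{4t}$ and $q\in P$. Then*
$$AT=\Omega\big(\gamma D^t/\log^{4t+2}(SD)\big).$$

### A. Querying Algorithm

Let $V=\sum_{x\in P}k'(q,x)$, and define
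$$f_\ell(x,y)=\frac{k'(x,y)}{p_\ell(x,y)}\,\mathbb I[(x,y)\text{ has level }\ell].\tag{3}$$
By (1) and Lemma 6, $f_\ell\le ek'$ and $f_\ell=O(\Gamma2^{-\ell t})$. Since $V\ge n\mu/A$, the levels above some $\phi=O(\log\frac D{\epsilon\mu})$ contribute at most $\epsilon V/4$ to $V$.

Draw independent partitions $\mathcal H_0,\dots,\mathcal H_\phi$. In each, probe the cell of $q$ to get its count $N_\ell$ and a point $x_\ell$. Set $Z_\ell=N_\ell f_\ell(q,x_\ell)$, or 0 if the cell is empty. With exact counts, $\mathbb EZ_\ell$ is the contribution of level $\ell$ to $V$, and
$$\mathbb EZ_\ell^2\le\mathbb EN_\ell\cdot\sum_{x\in P}f_\ell(q,x)^2=O(\Gamma V)\sum_{x\in P}2^{-\ell t}p_\ell(q,x).$$
By Lemma 6 and (1), $\sum_\ell Z_\ell$ has variance $O(\Gamma V^2)$. The average of $O(\Gamma/\epsilon^2)$ independent copies is within $\epsilon V/4$ of its mean with probability $0.9$. Approximate counts change the average by a factor $1\pm\epsilon/4$. This proves (a). ■

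### B. Proof of Theorem 10(b)

We may assume $T\le\gamma D^t$ and $\ln S\le D$, since otherwise the bound is trivial. Set
$$j=\lceil\ln(SD^{5t})\rceil,\quad m=\lceil D^t\rceil,\quad K=\lceil2200\,Tj/\gamma\rceil,\quad n=(K+1)m+1.$$
Then $n=O(D^{2t+1})$, so $n\le D^{4t}$.

Draw a center $z$ and let $q=[z]$. Let $P_*$ consist of $q$ and a type-0 cluster of $Km$ points with center $z$. Obtain $P_\sigma$ by adding a type-$\sigma$ cluster of $m$ *extra* points with the same center.

*1) Every cell receives few extra points:* Fix the family of cells. Let $a_\sigma(C)$ be the probability, given $z$, that a point of a type-$\sigma$ cluster lies in $C$. Let $N_C=|P_*\cap C|$. Lemma 8(a) and the overlap bound give
$$\mathbb E_z\sum_C|a_1(C)-a_0(C)|^2\le4e^{-2j}S=o(n^{-2}).$$
So with probability $1-o(1)$, every cell has $a_1(C)\le a_0(C)+1/n$.

At most $Sn$ cells have $Km\,a_0(C)\ge8j$. By Chernoff's bound, each of them has $N_C\ge Km\,a_0(C)/2$ except with probability $e^{-j}$. So with probability $1-o(1)$, every cell has $Km\,a_0(C)\le2N_C+8j$.

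Fix $z$ and $P_*$ with both properties. For either type, the number $\Delta_C$ of extra points in $C$ satisfies
$$\mathbb E\Delta_C\le\frac{2N_C+8j+1}K\le\frac{11j}K\max(N_C,1).$$

*2) Coupling:* Make a reference run on $P_*$ with exact counts, announcing the size $n$. The cells it probes are independent of the extra points.

Run on $P_\sigma$ with the same coins. Report the count $N_C$ when $\Delta_C\le\gamma N_C$, which is admissible, and the true count otherwise. Return a uniform extra point of $C$ with probability $\Delta_C/(N_C+\Delta_C)$, and the reference sample otherwise. A reference probe is answered differently with probability at most
$$\frac{2\,\mathbb E\Delta_C}{\gamma\max(N_C,1)}\le\frac{22j}{\gamma K}\le\frac1{100T}.$$
Hence the outputs on $P_0$ and $P_1$ agree with probability at least $0.98-o(1)$.

*3) The densities differ:* By regularity, Lemma 7(b) and Markov's inequality, with probability $0.99-o(1)$,
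$$n\,\mathrm{KDF}_{P_0}(q)\le1+O(n\kappa)=O(Km\kappa).$$
By Lemma 7(a) and Chernoff's bound, $n\,\mathrm{KDF}_{P_1}(q)=\Omega(m/\sqrt j)$ with probability $1-o(1)$; here $m/\sqrt j=\Omega(\sqrt D)$.

Both outputs are correct with probability at least $1/3$. So all these events can occur together, and then $\mathrm{KDF}_{P_1}(q)\le A\cdot\mathrm{KDF}_{P_0}(q)$. It follows that
$$A=\Omega\Big(\frac1{K\kappa\sqrt j}\Big)=\Omega\Big(\frac{\gamma D^t}{Tj^{4t+3/2}}\Big).\qquad■$$

## V. Linear Sketches

An *$r$-bit linear sketch* draws a map $g$ from $X$ to an abelian group, independently of $P$, and stores $\Lambda(P)=\sum_{x\in P}g(x)$. For each $g$, this sum takes at most $2^r$ values on datasets of size $n$. By padding, the same bound holds for each smaller size. The estimate is computed from $g$ and $\Lambda(P)$.

**Theorem 11.** *(a) An $O(\log^3n)$-bit linear sketch gives an $O(D^t)$-approximation of $\mathcal E(P)$.*

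*(b) If $r$-bit linear sketches give an $A$-approximation for all $n\le(rD^t)^7$, then $A=\Omega(D^t/\log^{4t+1}(rD))$.*

### A. Blocks

Given an integer $M\ge D^t$, set
$$j=\lceil5\ln M\rceil,\qquad m=M^4,\qquad N=M^6.\tag{4}$$
A *type-$\sigma$ block* is a list of $N$ noise points followed by a type-$\sigma$ cluster of $m$ points. We use the grid for some $n\ge N+m$.

**Lemma 12.** *The mean of $\mathcal E(B)$ is $O(m^2\kappa)$ for a type-0 block $B$, and $O(m^2)$ for a type-1 block. For some $\theta=\Theta(m^2/j)$, a type-1 block has $\mathcal E(B)\ge2\theta$ with probability $1-o(1)$.*

*Proof:* Irregular outcomes contribute $O(1)$ to the mean. The diagonal contributes $N+m\le m^2/M\le m^2\min(\kappa,1)$. Distinct cluster points contribute at most $m^2$, and for type 0 they contribute $O(m^2\kappa)$ on average by Lemma 7(b). For type 1, Lemma 7(a) and Chernoff's bound give at least $m/(12\sqrt j)$ offsets of norm at most 2, with probability $1-o(1)$. Each pair of these contributes $\Omega(1)$. ■

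**Lemma 13.** *For any fixed $r$-bit linear sketch with $r\le M^{3/2}$, the sketches of a type-0 block and a type-1 block are at total variation distance $O(M^{-1/4})$.*

*Proof:* Let $G$ be the discrete group generated by the images of the grid points. Let $\pi$ be the law of the sketch of $N$ noise points. For $v\in G$, let $\varphi_v\in\ell_2(G)$ be the translate of $\sqrt\pi$ by $v$. By Plancherel's theorem there is a probability measure $\lambda$ on the characters of $G$ with
$$\|\varphi_v-\varphi_w\|^2=\int|\chi(v)-\chi(w)|^2\,d\lambda(\chi).$$
For a character $\chi$, write $f^\chi(x)=\chi(g([x]))$. This is a function of modulus 1 on $\mathbb T$.

Let $\Sigma$ be the sketch of $N+1$ noise points, and let $\pi^+$ be its law. Given that the first point is $x$, the law of $\Sigma$ is $\varphi_{g(x)}^2$. By symmetry and (F2), $I(x;\Sigma)\le r/N$. Let $x'$ be an independent copy of $x$. Then (F1) gives
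$$\int\mathrm{Var}(f^\chi)\,d\lambda=\tfrac12\mathbb E\|\varphi_{g(x)}-\varphi_{g(x')}\|^2\le\mathbb E\|\varphi_{g(x)}-\sqrt{\pi^+}\|^2\le\frac rN.\tag{5}$$

Now draw one cluster of each type, with a common center $z$ and independent offsets. Let $v_0,v_1$ be their sketches. For $f=f^\chi$, in the notation of Lemma 8,
$$\begin{aligned}
\mathbb E|\chi(v_0)-\chi(v_1)|^2&=2-2\,\mathrm{Re}\,\mathbb E_z\big(f_0(z)\overline{f_1(z)}\big)^m\\
&\le2m\,\mathbb E_z\big|1-f_0\overline{f_1}\big|\\
&\le2m\,\mathbb E_z\big[(1-|f_0|^2)+|f_0-f_1|\big]\\
&\le2m\big(\mathrm{Var}(f)+2e^{-j}\big).
\end{aligned}$$
The last step uses $\mathbb E|f_0|^2\ge|\mathbb Ef|^2$ and Lemma 8(a). Integrating over $\chi$ and using (4) and (5),
$$\mathbb E\|\varphi_{v_0}-\varphi_{v_1}\|^2\le2m(r/N+2e^{-j})=O(M^{-1/2}).$$
The sketch of a type-$\sigma$ block has law $\mathbb E\,\varphi_{v_\sigma}^2$. Convexity of total variation and (F1) finish the proof. ■

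### B. Proof of Theorem 11

For (b), take $M=\lceil rD^t\rceil$ and let the dataset be a single block. By Lemma 13, for each $g$ the two types can be coupled so that their sketches agree with probability $1-o(1)$. By Lemma 12, with probability $0.99-o(1)$ the type-0 sum is $O(m^2\kappa)$ and the type-1 sum is at least $2\theta$. Both estimates are correct with probability at least $1/3$. Hence $A=\Omega(1/(j\kappa))$, as claimed.

For (a), it suffices to estimate $V_0=\sum_{x,y\in P}k_0(x,y)$ within a constant factor. Since $V_0\ge n$, the levels up to some $\phi=O(\log n)$ account for at least half of it. Let $F_\ell$ be the sum of the squared cell counts of $\mathcal H_\ell$, and let $Z=\sum_{\ell\le\phi}2^{-\ell t}F_\ell$. Lemma 6 gives $\mathbb EZ=O(V_0)$.

Keep in $Z$ only the collisions of pairs at their own level. The resulting variable is always $O(V_0)$ and has mean $\Omega(V_0)$. So the average of $O(1)$ independent copies of $Z$ is $\Theta(V_0)$ with probability $0.9$. By (F4), $O(\log^2n)$ signed counters estimate all the $F_\ell$ within a factor 2, with probability $0.9$. Each counter takes $O(\log n)$ bits. ■

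## VI. Adaptive Range Calls

**Theorem 14.** *(a) For $\epsilon\in(0,1/2]$, $O(D^t\epsilon^{-2}\log^5(nD/\epsilon))$ range calls estimate $\mathcal E(P)$ within $1\pm\epsilon$. For $2\le A\le D^t$, $O(\frac{D^t}A\log^5(nD))$ calls give an $A$-approximation.*

*(b) If $T$ calls give an $A$-approximation for all $n\le D^{9t}$, then $AT=\Omega(D^t/\log^{4t+2}D)$.*

*(c) Let $\exp(-D^{1/6})\le\epsilon\le1/2$. If $T$ calls give a $(1\pm\epsilon)$-estimate for all $n\le(D^t/\epsilon^2)^9$, then*
$$T=\Omega\Big(\frac{D^t}{\epsilon^2\log^{4t+4}(D/\epsilon)}\Big).$$

### A. Querying Algorithm

Let $V=\sum_{x,y\in P}k'(x,y)\ge n$. The levels above some $\phi=O(\log(nD/\epsilon))$ contribute at most $\epsilon V/4$. Put $w=\lceil\log_2n\rceil+2$. For each $\ell\le\phi$, independently:

1) **Bucket.** Draw $\mathcal H_\ell$ and give each cell a random label in $\{0,1\}^w$. The cells with label $c$ form a bucket, which holds $n_c$ points. A pair shares a bucket with probability $p'_\ell\in[p_\ell,p_\ell+1/n]$. Define $f_\ell$ by (3), with $p'_\ell$ in place of $p_\ell$.
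2) **Descend.** For a prefix $s$, let $F_s$ be the sum of $n_c^2$ over the labels extending $s$. Start from the empty prefix. Estimate $F_{s0}$ and $F_{s1}$ within $1\pm\frac1{2w}$ by (F4), and move to a child with probability proportional to its estimate. Let $c$ be the label reached, and let $\pi(c)$ be the product of the probabilities used.
3) **Sample.** Obtain $n_c$ and two independent points $x,y$ of bucket $c$. Set $Z_\ell=n_c^2f_\ell(x,y)/\pi(c)$.

Each signed sum in (F4) costs two calls. Think of the signs for all prefixes as drawn in advance, with a failure probability that is a small inverse polynomial in $nD/\epsilon$. For the analysis, replace any inaccurate estimate by the true value. Over all the repetitions below, this changes the execution with probability at most $0.01$.

Let $F=\sum_cn_c^2$. Then $\pi(c)\ge(1-1/w)^wn_c^2/F\ge n_c^2/(4F)$. The mean of $Z_\ell$ is the contribution of level $\ell$ to $V$. The diagonal gives $\sum_{x,y}p_\ell\ge n$, so $\mathbb EF\le2\sum_{x,y}p_\ell$. Hence
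$$\mathbb EZ_\ell^2\le4\,\mathbb EF\cdot\sum_{x,y\in P}f_\ell(x,y)^2=O(\Gamma V)\sum_{x,y\in P}2^{-\ell t}p_\ell(x,y).$$
By Lemma 6 and (1), $\sum_\ell Z_\ell$ has variance $O(\Gamma V^2)$. Average $O(\Gamma/\epsilon^2)$ copies, each of which uses $O(\phi w^3\log(nD/\epsilon))$ calls. This proves (a). ■

### B. What a transcript reveals

Use the parameters (4), and assume $j\kappa=o(1)$. Call a block *hot* if $\mathcal E(B)\ge2\theta$, and *cold* if $\mathcal E(B)\le\theta$. By Lemma 12, a type-1 block is hot and a type-0 block is cold, each with probability $1-o(1)$.

For $0<p\le1/2$, let $\mathcal B$ be the law of a block that has type 1 with probability $p$ and type 0 otherwise. Let $P$ consist of $K$ independent blocks $B_1,\dots,B_K\sim\mathcal B$, so that $n=K(N+m)$.

**Lemma 15.** *Let a deterministic algorithm make $T\le M$ range calls to $P$. Suppose $n\le M^8$ and $K\ge10^7T\ln M$. There is a random variable $\mathcal F$ such that:*

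*(i) $\mathcal F$ determines the output;*

*(ii) the blocks are independent given $\mathcal F$;*

*(iii) with probability at least $0.98$, at least $K/2$ blocks are* undecided*, meaning that given $\mathcal F$ each is hot with probability at least $p/2$ and cold with probability at least $p/2$.*

*Proof:* Strengthen the oracle. Whenever it returns a point, it also gives the point's position in the dataset and *opens* its block, revealing the whole block. Let $\tau$ be the resulting transcript. Let $\Lambda_\tau(B)\in\mathbb Z^T$ list the counts of a block $B$ in the ranges asked along $\tau$.

*1) The posterior:* A dataset can produce $\tau$ exactly when two conditions hold. The opened blocks must be as listed, and the sum of $\Lambda_\tau(B_i)$ over the unopened blocks must take a value prescribed by $\tau$. Call the second event $E_\tau$, and let $e_\tau$ be its prior probability. Every such dataset produces $\tau$ with the same probability, namely the product of the reciprocals of the nonzero counts.

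Thus, given $\tau$, the unopened blocks have their product law conditioned on $E_\tau$. Let $\mathcal F$ consist of $\tau$ and all the values $\Lambda_\tau(B_i)$. Given $\mathcal F$, the blocks are independent, and each unopened block has the law $\mathcal B$ conditioned on its own value of $\Lambda_\tau$. This proves (i) and (ii).

*2) Most marginals barely move:* We have $\mathbb P[\tau]=a_\tau e_\tau$, where $a_\tau$ is at most the product of the prior probabilities of the opened blocks. Each call has at most $(n+1)^2$ possibilities for its count and position. The prior probabilities of a newly opened block sum to at most 1. By induction on the number of calls, $\sum_\tau a_\tau\le(n+1)^{2T}$. Jensen's inequality gives
$$\mathbb E\ln(1/e_\tau)\le\ln\sum_\tau a_\tau\le2T\ln(n+1).$$
The divergence of the posterior of the unopened blocks from their prior is $\ln(1/e_\tau)$. Let $\mathcal B_{\tau,i}$ be the law of $B_i$ given $\tau$. By (F1), (F2) and concavity,
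$$\mathbb E\,\frac1K\sum_{i\text{ unopened}}\mathrm{TV}(\mathcal B_{\tau,i},\mathcal B)\le\sqrt{\frac{T\ln(n+1)}K}\le0.001.\tag{6}$$

*3) Most blocks are undecided:* Fix $\tau$, and let $B\sim\mathcal B$ be a fresh block. The map $\Lambda_\tau$ is a linear sketch of $T\log_2(n+1)\le M^{3/2}$ bits. By Lemma 13, conditioning on either type changes the law of $\Lambda_\tau(B)$ by $o(1)$ in total variation.

Let $U$ be the set of values $v$ with $\mathbb P[B\text{ hot}\mid\Lambda_\tau(B)=v]<p/2$, and let $\delta=\mathbb P[\Lambda_\tau(B)\in U]$. Considering type-1 blocks alone for the first inequality, we get
$$p\,(\delta-o(1))\le\mathbb P[B\text{ hot},\ \Lambda_\tau(B)\in U]\le p\,\delta/2.$$
So $\delta=o(1)$. The same argument applies to cold blocks, using type 0 and $1-p\ge p$. These bounds are uniform in $\tau$.

At most $T$ blocks are opened. With (6), the expected fraction of blocks that are not undecided is therefore at most $T/K+0.001+o(1)\le0.01$. Markov's inequality proves (iii). ■

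### C. Proof of Theorem 14(b) and (c)

Take $M=\lceil D^t\rceil$ for (b), and $M=\lceil D^t/\epsilon^2\rceil$ for (c). In both cases $j=O(D^{1/6})$, so $j\kappa=j^{4t+1}/D^t=o(1)$.

Taking the median of $O(1)$ runs reduces the error probability to $0.01$, at a constant factor in $T$. We may then assume $T\le M$. Once the input distribution is chosen, we fix the algorithm's coins. Both choices of $K$ below are $O(M\ln M)$, so $n\le M^8$, which is within the stated ranges.

*Part (b).* Take $K=\lceil10^7T\ln M\rceil$ and $p=1/(10K)$. With probability at least $0.9$, every block has type 0. By Lemma 12, regularity and Markov's inequality, there is a constant $C_1$ such that $\mathcal E(P)\le C_1Km^2\kappa$ with probability at least $0.89$.

Suppose that $AC_1Km^2\kappa<2\theta$. Then, with probability at least $0.86$, the output is below $2\theta$ and at least $K/2$ blocks are undecided. This event is determined by $\mathcal F$. Given any such $\mathcal F$, some block is hot with probability at least
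$$1-(1-p/2)^{K/2}\ge1-e^{-1/40}>0.02.$$
In that case the output is below $\mathcal E(P)$. The error probability thus exceeds $0.01$, a contradiction. Hence $A=\Omega(1/(Kj\kappa))$, which gives $AT=\Omega(D^t/j^{4t+2})$.

*Part (c).* Take $p=\kappa$ and $K=\lceil C_2\max(T\ln M,1/\kappa)\rceil$, for a large constant $C_2\ge10^7$. With probability at least $0.97$, the dataset is regular, $\mathcal E(P)=O(Km^2\kappa)$, and the estimate is correct. On that event, $Z=\sum_i\mathcal E(B_i)$ lies within $\Delta=O(\epsilon Km^2\kappa)+1$ of the output.

Condition on a value of $\mathcal F$ with at least $K/2$ undecided blocks. The output is then fixed, and the summands of $Z$ are independent. An interval of length $\theta/2$ misses either all hot values or all cold values. So each undecided block has $1-Q(\mathcal E(B_i),\theta/2)\ge\kappa/2$. By (F3), $Z$ lies within $\Delta$ of the output with conditional probability
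$$O\Big(\frac{1+\Delta/\theta}{\sqrt{\kappa K}}\Big)=O\Big(\frac1{\sqrt{\kappa K}}+\epsilon j\sqrt{\kappa K}\Big).$$
By Lemma 15(iii), this bound must be at least $0.95$. For large $C_2$ its first term is at most $0.01$. Therefore $\epsilon^2j^2\kappa K=\Omega(1)$.

If $T\ln M\ge1/\kappa$, this gives $T=\Omega(D^t/(\epsilon^2j^{4t+3}))$. Otherwise it gives $\epsilon^{-2}=O(j^2)$. A $(1\pm\epsilon)$-estimate rescales to a 3-approximation, so part (b) then yields
$$T=\Omega(D^t/j^{4t+2})=\Omega\big(D^t/(\epsilon^2j^{4t+4})\big).$$
Since $j=O(\log(D/\epsilon))$, both cases prove (c). ■
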